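\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\T}{\mathsf{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\diag}{diag}

\title{A Short Analysis of Iterative Refinement for a Subset of Eigenvectors of Symmetric Matrices via a Columnwise Error Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main convergence theorem of Terao, Ozaki, Imamura, and Ogita for the refinement of $k$ eigenvectors of a real symmetric matrix.
As in their analysis, arithmetic is exact, the approximation is sufficiently accurate, and the safeguard for clustered eigenvalues is inactive.
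The proof consists of one exact identity for the error in a single column and two elementary bounds for the Rayleigh quotient.
It recovers the theorem with its original constants, removes a factor $\sqrt{k}$, and bounds the new error in each column by a multiple of the old error in the same column.
We also show that a separate sufficient condition for error reduction stated by those authors fails, and we prove a replacement for distinct target eigenvalues that dominate the others in modulus.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $A\in\R^{n\times n}$ be symmetric, with eigenpairs
\[
Ax_i=\lambda_i x_i,\qquad i=1,\dots,n.
\]
Eigenvectors computed in low precision often have to be improved afterwards.
Newton-type methods do this for one eigenpair at a time~\cite{DMW}.
The method of Ogita and Aishima~\cite{OA} treats a whole eigenbasis by matrix multiplications, and Shiroma and Yamamoto~\cite{SY} gave a fixed-point analysis of it for multiple eigenvalues.

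Terao, Imamura, and Ozaki~\cite{TIO} adapted that method to $k<n$ eigenvectors, which we label $x_1,\dots,x_k$.
Its convergence was analyzed by Terao, Ozaki, Imamura, and Ogita~\cite{TOIO}.
Their main result, \cite[Theorem~3.6]{TOIO}, is an explicit bound for the error after one step.
It gives the asymptotic factor $\max_{i>k}|\lambda_i|/|\lambda_j|$ for the $j$th vector, and all these factors are less than one when
\begin{equation}\label{eq:sep}
\max_{i>k}|\lambda_i|<\min_{j\le k}|\lambda_j|.
\end{equation}
Their proof, the only one we know of, compares two coupled matrix equations with their linearizations, block by block, and imports two lemmas from~\cite{OA}.

In this paper, we prove the theorem directly.
Apart from a normalization term, each column of the correction is a diagonal matrix applied to the coordinates of a residual.
In a basis that contains the exact target eigenvectors, this diagonal matrix nearly cancels the leading block of the shifted matrix in the residual.
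What is left is one step of the power method on the unwanted components, together with an explicit second-order remainder.

The ingredients are classical.
Dividing a residual by a shifted diagonal matrix is the correction used in Davidson's method~\cite{Davidson}, and the two Rayleigh quotient bounds are textbook facts~\cite{Parlett}, which we reprove.
Close in spirit is the work of Terao~\cite{Terao}, who analyzes the refinement of a full non-Hermitian eigendecomposition through exact identities for the updated residual.
The identity used here concerns the forward error of one column when only $k$ eigenvectors are approximated.

Our results, all for exact arithmetic with the cluster safeguard inactive, are the following.
\begin{itemize}
\item We prove a columnwise error bound (Theorem~\ref{thm:column}) and deduce \cite[Theorem~3.6]{TOIO} from it. The whole argument is in Section~\ref{sec:proof} and uses no result of \cite{OA} or~\cite{TOIO}.
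\item For distinct nonzero target eigenvalues, the same identity gives the asymptotic factors stated in~\cite{TOIO}. If \eqref{eq:sep} holds and the compact WY construction is defined at the exact eigenvectors, it also gives local linear convergence of the repeated iteration.
\item We give a $3\times3$ counterexample to the separate sufficient condition \cite[Theorem~3.7]{TOIO}, and a valid condition in its place.
\end{itemize}

Section~\ref{sec:notation} fixes the notation, Section~\ref{sec:main} contains the algorithm and the proofs, and Section~\ref{sec:conclusion} summarizes the results and their scope.

\section{Notation}\label{sec:notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm.
Columns and entries of a matrix carry the corresponding lowercase letter, so that $\wh x_j$ is the $j$th column of $\wh X$.
Identity and zero matrices are $I$ and $O$, with a subscript for the order where needed, and $I_{n,k}$ consists of the leading $k$ columns of $I_n$.
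A minimum over the empty set is $+\infty$, and $1/\infty=0$.
The eigenpairs are numbered so that the targets come first; thus our $\lambda_j$ and $x_j$ are $\lambda_{p_j}$ and $x^{(p_j)}$ in~\cite{TOIO}.

\section{Main Results}\label{sec:main}

Let $1\le k<n$, and let $X=(x_1,\dots,x_k)$ consist of orthonormal eigenvectors of $A$.
Let $H$ be any orthogonal matrix with $HI_{n,k}=X$. Then
\[
H^\T AH=D=\diag(D_1,D_2),\qquad D_1=\diag(\lambda_1,\dots,\lambda_k),
\]
where $D_2$ is symmetric but need not be diagonal. Put
\[
\mu:=\|D_2\|=\max_{i>k}|\lambda_i|,\qquad
g_j:=\min_{i\le k,\ i\ne j}|\lambda_j-\lambda_i|\quad(1\le j\le k).
\]
Let $\wh X\in\R^{n\times k}$ approximate $X$, and let $\wh H\in\R^{n\times n}$ satisfy $\wh HI_{n,k}=\wh X$.
Neither matrix is assumed to have orthonormal columns.
We measure their accuracy by
\[
F:=H-\wh H,\qquad \theta:=\|F\|.
\]
In particular, $\|\wh H\|\le1+\theta$ and $\|x_j-\wh x_j\|\le\theta$ for all $j\le k$.

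\subsection{Algorithm}\label{sec:alg}

For $j=1,\dots,k$, one step of \cite[Algorithm~3.4]{TOIO} computes
\[
\wt d_j=\frac{\wh x_j^\T A\wh x_j}{\wh x_j^\T\wh x_j},\qquad
r_j=(A-\wt d_jI)\wh x_j,\qquad v_j=\wh H^\T r_j,
\]
and returns the matrix $\wt X$ with columns
\begin{equation}\label{eq:step}
\wt x_j=\wh x_j+\wh H\wt e_j,\qquad
\wt e_{ij}=
\begin{cases}
(1-\|\wh x_j\|^2)/2, & i=j,\\
v_{ij}/(\wt d_j-\wt d_i), & i\le k,\ i\ne j,\\
v_{ij}/\wt d_j, & i>k.
\end{cases}
\end{equation}
We set $\wt D_1=\diag(\wt d_1,\dots,\wt d_k)$ and denote the smallest modulus of a divisor of the $v_{ij}$ in column $j$ by
\[
\tau_j:=\min\Bigl(|\wt d_j|,\ \min_{i\le k,\ i\ne j}|\wt d_j-\wt d_i|\Bigr).
\]

The standard choice of $\wh H$ is Yamamoto's compact WY form \cite[Algorithm~3.1]{TOIO},
\begin{equation}\label{eq:wy}
\wh H=\mathcal H(\wh X):=I+YY_1^{-\T}Y^\T,\qquad Y=\wh X-I_{n,k},
\end{equation}
defined when the leading $k\times k$ block $Y_1$ of $Y$ is nonsingular.
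It satisfies $\wh HI_{n,k}=\wh X$.
It is orthogonal when $\wh X^\T\wh X=I$, because then $Y^\T Y=-Y_1-Y_1^\T$.
The one-step bounds below do not depend on how $\wh H$ is constructed.

The implementation in~\cite{TOIO} has a safeguard that replaces the second case of \eqref{eq:step} when $|\wt d_j-\wt d_i|\le\delta$.
The threshold $\delta$ is chosen proportional to the unit roundoff, so it vanishes in exact arithmetic.
Throughout, we analyze \eqref{eq:step} in exact arithmetic, that is, with the safeguard inactive.\footnote{This is implicit in \cite[Theorem~3.6]{TOIO}, which could not hold for arbitrary $\delta$: if $\delta\ge2\|A\|$ and $\wh H$ is orthogonal, every orthonormal basis of the range of $X$ is left unchanged. Under the hypotheses of that theorem, \eqref{eq:divisors} below shows that no threshold $\delta<g_j/2$ is triggered in column $j$.}

\subsection{Convergence Analysis}

\subsubsection{Previous work}

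The analysis in~\cite{TOIO} writes $H=\wh H(I+E)$ and $\epsilon=\|E\|$, and uses the following functions of $\epsilon$ from~\cite{OA}:
\[
\chi=\frac{3-2\epsilon}{(1-\epsilon)^2},\qquad
\eta=\frac{2(1+2\epsilon+\chi\epsilon^2)\chi}{(1-\epsilon)(1-2\epsilon-\chi\epsilon^2)},\qquad
\omega=2\chi+2\eta\epsilon+\chi\eta\epsilon^2.
\]
It has the standing assumption $\epsilon<1/100$.
We need only the weaker condition that $\epsilon<1$ and $1-2\epsilon-\chi\epsilon^2>0$, which makes $\eta$ finite and positive.
The theorem to be proved is the following.

\begin{theorem}[Terao--Ozaki--Imamura--Ogita {\cite[Theorem~3.6]{TOIO}}]\label{thm:source}
Let $A$ have simple eigenvalues, let $\epsilon$ be as above, and let $1\le j\le k$. If
\begin{equation}\label{eq:hyp}
\epsilon\le\min\left(\sqrt{\frac{g_j}{2\eta k\|A\|}},\ \sqrt{\frac{|\lambda_j|}{\eta\|A\|}}\right),
\end{equation}
then the step \eqref{eq:step} satisfies
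\begin{equation}\label{eq:source}
\|x_j-\wt x_j\|\le\frac1{1-2\epsilon}
\left(\frac{\omega\sqrt k\,\|A\|\epsilon}{g_j-2\eta\|A\|\epsilon^2}
+\frac{\mu+\omega\|A\|\epsilon}{|\lambda_j|-\eta\|A\|\epsilon^2}\right)\|X-\wh X\|.
\end{equation}
\end{theorem}

The denominators in parentheses are nonnegative by \eqref{eq:hyp}, and nothing is asserted if one of them is zero.

The argument in~\cite{TOIO} expands $(I+E)^{-1}$ in the expressions for $\wh H^\T\wh H$ and $\wh H^\T A\wh H$.
Bounds for the remainders, the Rayleigh quotients, and the leading block of the correction are taken from~\cite{OA}.
Further lemmas treat the lower block and the condition number of $\wh H$.
The final step, \cite[(3.56)--(3.57)]{TOIO}, divides bounds proportional to $\|E\|$ by $\|EI_{n,k}\|$.
As written, it therefore gives \eqref{eq:source} with an additional factor $\|E\|/\|EI_{n,k}\|\ge1$.
This factor does not arise below, because every term is bounded by a multiple of $\|x_j-\wh x_j\|$.

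\subsubsection{Analysis of the refinement step}\label{sec:proof}

We begin with the two classical bounds.

\begin{lemma}\label{lem:rq}
If $\wh x_j\ne0$, then
\[
\|r_j\|\le2\|A\|\,\|x_j-\wh x_j\|,\qquad
|\lambda_j-\wt d_j|\le2\|A\|\,\|x_j-\wh x_j\|^2.
\]
\end{lemma}

\begin{proof}
Let $B=A-\lambda_jI$, so that $Bx_j=0$ and $\|B\|\le2\|A\|$.
The residual $r_j$ is the orthogonal projection of $B\wh x_j=B(\wh x_j-x_j)$ onto $\wh x_j^{\perp}$, which gives the first bound.
Next, write $\wh x_j/\|\wh x_j\|=x_j\cos\varphi+y\sin\varphi$ with a unit vector $y\perp x_j$.
Then $\wt d_j-\lambda_j=(y^\T By)\sin^2\varphi$.
Since $|\sin\varphi|$ is the distance from $x_j$ to the line spanned by $\wh x_j$, it is at most $\|x_j-\wh x_j\|$.
\end{proof}

\begin{theorem}\label{thm:column}
Let $1\le j\le k$. If $\theta\le1/2$ and $\tau_j>0$, then the step \eqref{eq:step} satisfies
\begin{equation}\label{eq:column}
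\|x_j-\wt x_j\|\le(1+\theta)\left(\frac{\mu}{|\wt d_j|}+\frac{5\|A\|\theta}{\tau_j}\right)\|x_j-\wh x_j\|.
\end{equation}
\end{theorem}

\begin{proof}
Let $u$ be the $j$th column of $I_n$ and let $f=H^\T(x_j-\wh x_j)$, so that $H^\T\wh x_j=u-f$.
Put $\wt D=\diag(\wt D_1,O_{n-k})$, and obtain $M$ from the diagonal matrix $\wt d_jI-\wt D$ by inverting its nonzero entries.
Then
\[
Mu=0,\qquad M(\wt d_jI-\wt D)=I-uu^\T,\qquad \|M\|=1/\tau_j,
\]
and \eqref{eq:step} reads $\wt e_j=\wt e_{jj}u+MH^\T r_j-MF^\T r_j$.
Since $Du=\lambda_ju$, the first two terms are
\begin{align*}
\wt e_{jj}u&=\tfrac12\bigl(1-\|u-f\|^2\bigr)u=uu^\T f-\tfrac12\|f\|^2u,\\
MH^\T r_j&=M(D-\wt d_jI)(u-f)=M(\wt d_jI-D)f=f-uu^\T f-M(D-\wt D)f.
\end{align*}
Substituting into $x_j-\wt x_j=Hf-\wh H\wt e_j=\wh H(f-\wt e_j)+Ff$ gives the exact identity
\begin{equation}\label{eq:identity}
x_j-\wt x_j=\wh H\Bigl(M(D-\wt D)f+MF^\T r_j+\tfrac12\|f\|^2u\Bigr)+Ff.
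\end{equation}

The matrix $M(D-\wt D)$ is block diagonal.
Its trailing block is $D_2/\wt d_j$, and its leading block has norm at most $2\|A\|\theta^2/\tau_j$ by Lemma~\ref{lem:rq}.
The same lemma gives $\|MF^\T r_j\|\le2\|A\|\theta\|f\|/\tau_j$.
With $N=\diag(O_k,D_2)$ and $\|f\|\le\theta$, we obtain
\begin{equation}\label{eq:remainder}
\begin{aligned}
\bigl\|x_j-\wt x_j-\wh HNf/\wt d_j\bigr\|
&\le(1+\theta)\left(\frac{2\|A\|(\theta^2+\theta)}{\tau_j}+\frac\theta2+\theta\right)\|f\|\\
&\le(1+\theta)\frac{5\|A\|\theta}{\tau_j}\|f\|,
\end{aligned}
\end{equation}
where the last step uses $\theta\le1/2$ and $\tau_j\le|\wt d_j|\le\|A\|$.
As $\|\wh HN\|\le(1+\theta)\mu$, this proves \eqref{eq:column}.
\end{proof}

It remains to compare the constants.

\begin{proof}[Proof of Theorem~\ref{thm:source}]
From $F=\wh HE$ we have $\theta\le(1+\theta)\epsilon$, so $\theta\le\epsilon/(1-\epsilon)$.
The definitions give $\chi\ge3/(1-\epsilon)$, $\omega\ge2\chi$, and $\eta\ge2\chi/(1-\epsilon)$. Hence
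\[
1+\theta\le\frac1{1-\epsilon},\qquad 6\theta\le\omega\epsilon,\qquad 6\theta^2\le\eta\epsilon^2.
\]
Since $\eta\epsilon^2\le1$ by \eqref{eq:hyp}, it follows that $\theta<1/2$.
Lemma~\ref{lem:rq} gives $|\lambda_i-\wt d_i|\le\eta\|A\|\epsilon^2$ for every $i\le k$, and therefore
\begin{equation}\label{eq:divisors}
|\wt d_j|\ge|\lambda_j|-\eta\|A\|\epsilon^2,\qquad
|\wt d_j-\wt d_i|\ge g_j-2\eta\|A\|\epsilon^2\quad(i\le k,\ i\ne j).
\end{equation}
The right-hand sides are the denominators in \eqref{eq:source}, which we may assume positive, and $1/\tau_j$ is at most the sum of their reciprocals.
Thus \eqref{eq:column} yields
\[
\|x_j-\wt x_j\|\le\frac1{1-\epsilon}
\left(\frac{\omega\|A\|\epsilon}{g_j-2\eta\|A\|\epsilon^2}
+\frac{\mu+\omega\|A\|\epsilon}{|\lambda_j|-\eta\|A\|\epsilon^2}\right)\|x_j-\wh x_j\|,
\]
which implies \eqref{eq:source}.
\end{proof}

The proof of the main theorem is now complete.
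It did not use the simplicity of $\lambda_{k+1},\dots,\lambda_n$.

\subsection{Sufficient Conditions}\label{sec:suff}

We next record what the same estimates say about error reduction and repeated steps.
In this subsection, $\lambda_1,\dots,\lambda_k$ are distinct and nonzero. Define
\[
\gamma:=\frac{\mu}{\min_{j\le k}|\lambda_j|},\qquad
\sigma:=\min_{j\le k}\min(g_j,|\lambda_j|),\qquad
s:=\frac{\|A\|\theta}{\sigma}.
\]
Condition \eqref{eq:sep} is then $\gamma<1$.

\begin{corollary}\label{cor:contract}
If $s<1/2$, then the step \eqref{eq:step} is defined, and for $1\le j\le k$,
\begin{equation}\label{eq:contract}
\|x_j-\wt x_j\|\le\frac{\mu/|\lambda_j|+5s}{1-2s}\|x_j-\wh x_j\|,\qquad
\|X-\wt X\|\le\frac{\gamma+5\sqrt k\,s}{1-2s}\|X-\wh X\|.
\end{equation}
The first factor is less than one if $7s<1-\gamma$, and the second is less than one if $(5\sqrt k+2)s<1-\gamma$.
\end{corollary}

\begin{proof}
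Since $\sigma\le\|A\|$, we have $\theta\le s$, and Lemma~\ref{lem:rq} gives $|\lambda_i-\wt d_i|\le2\sigma s^2$. Hence
\[
\tau_j\ge(1-4s^2)\sigma,\qquad |\wt d_j|\ge(1-4s^2)|\lambda_j|,\qquad
\frac{1+\theta}{1-4s^2}\le\frac1{1-2s},
\]
and the first bound follows from \eqref{eq:column}.
Collecting the columns in \eqref{eq:remainder} gives
\[
X-\wt X=\wh HNH^\T(X-\wh X)\wt D_1^{-1}+Z,\qquad
\|Z\|_F\le\frac{5s}{1-2s}\|X-\wh X\|_F.
\]
The second bound follows because $\|X-\wh X\|_F\le\sqrt k\,\|X-\wh X\|$.
\end{proof}

As $\epsilon\to0$ we have $s\to0$, and we recover the asymptotic statements \cite[(3.19) and (3.61)]{TOIO}:
\[
\limsup_{\epsilon\to0}\frac{\|x_j-\wt x_j\|}{\|x_j-\wh x_j\|}=\frac{\mu}{|\lambda_j|},\qquad
\limsup_{\epsilon\to0}\frac{\|X-\wt X\|}{\|X-\wh X\|}\le\gamma.
\]
Here $A$ and $X$ are fixed, and $(H,\wh H)$ ranges over the admissible pairs for which the denominator is nonzero.
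The upper bounds come from \eqref{eq:contract}.
For the equality, choose $i>k$ with $|\lambda_i|=\mu$, and let $R$ rotate $x_j$ toward $x_i$ by a small angle $t$ in their common plane.
Take $\wh X=RX$, any orthogonal completion $\wh H$, and $H=R^\T\wh H$.
Then $\epsilon=\theta=\mathcal O(t)$ and $x_j-\wh x_j=-tx_i+\mathcal O(t^2)$, so the first ratio tends to $\mu/|\lambda_j|$ by \eqref{eq:remainder}.

\begin{corollary}\label{cor:iterate}
Suppose that $\gamma<1$ and that the leading $k\times k$ block of $X-I_{n,k}$ is nonsingular. Let $\gamma<q<1$.
For every starting matrix sufficiently close to $X$, the iteration \eqref{eq:step} with $\wh H$ given by \eqref{eq:wy} is defined at all steps, and each step multiplies the norm of the error in each column by at most $q$.
\end{corollary}

\begin{proof}
Take $H=\mathcal H(X)$.
The map $\mathcal H$ is defined and continuous near $X$.
Hence there is $\rho>0$ such that $\max_j\|x_j-\wh x_j\|\le\rho$ implies $s<1/2$ and $(\gamma+5s)/(1-2s)\le q$.
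By \eqref{eq:contract}, a step from this neighborhood reduces the errors as claimed and stays in the neighborhood.
\end{proof}

The conditions in Corollary~\ref{cor:contract} require the error to be small compared with the relative gap.
The condition in \cite[Theorem~3.7]{TOIO} compares it only with the square root of the relative gap.
With
\[
\rho_1^2=\frac{\min_{i\ne j}|\lambda_i-\lambda_j|}{2\eta\sqrt k\,\|A\|\epsilon^2},\qquad
\rho_2^2=\frac{\min_{j\le k}|\lambda_j|}{\eta\|A\|\epsilon^2},
\]
that theorem asserts that $\|X-\wt X\|<\|X-\wh X\|$ whenever $A$ has simple eigenvalues, $\epsilon<1/100$, and
\begin{equation}\label{eq:claimed}
\gamma\le\frac{\rho_2^2-1}{\rho_2^2}\left(\frac{98}{100}-\frac{46}{\rho_1^2-1}\right)-\frac{92}{\rho_2^2}.
\end{equation}
Its proof uses $1/\epsilon\le100$, whereas the hypothesis gives the opposite inequality.
The following example shows that the assertion itself fails.

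\begin{example}\label{ex:counter}
For small $t>0$, let $A=\diag(1,\,1-10^4t^2,\,0)$, $k=2$, $X=-I_{3,2}$, and $H=\diag(-1,-1,1)$. Take
\[
\wh X=\begin{pmatrix}-1&0\\0&-1\\t&t\end{pmatrix},\qquad
\wh H=\mathcal H(\wh X)=\begin{pmatrix}-1&0&t\\0&-1&t\\t&t&1-t^2\end{pmatrix}.
\]
Then $\gamma=0$, $\|X-\wh X\|=\sqrt2\,t$, and $\epsilon=\sqrt2\,t+\mathcal O(t^2)$.
As $t\to0$, we have $\eta\to6$, $\rho_1^2\to10^4/(24\sqrt2)>294$, and $\rho_2\to\infty$.
The right-hand side of \eqref{eq:claimed} therefore exceeds $0.8$ for small $t$, and all the hypotheses hold. However,
\[
\wt d_1-\wt d_2=\frac{10^4t^2}{1+t^2},\qquad
v_{21}=-\frac{t^2}{1+t^2},\qquad
\wt e_{21}=-10^{-4}.
\]
Thus $\|\wt X-\wh X\|\ge\|\wh H\wt e_1\|\ge(1-\theta)10^{-4}$, and $\|X-\wt X\|/\|X-\wh X\|\to\infty$ as $t\to0$.
This is consistent with Theorem~\ref{thm:source}, in which the first term in parentheses is of order $1/t$ here.
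\end{example}

\section{Conclusion}\label{sec:conclusion}

The main convergence theorem of~\cite{TOIO} follows from the identity \eqref{eq:identity} and two elementary properties of the Rayleigh quotient.
The resulting bound is columnwise, and its constants do not depend on $n$ or $k$.
For distinct target eigenvalues that satisfy \eqref{eq:sep}, it gives an explicit condition for error reduction, which can replace \cite[Theorem~3.7]{TOIO}.
The analysis is local and assumes exact arithmetic.
It does not cover rounding errors or the modified updates used for clustered eigenvalues.

\end{document}
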